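# Minimum Algebraic Connectivity Augmentation: The Best Ratio with Additive Tolerance δ Is 1 + Θ(1/δ) Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bazgan, Beaujean and Gourdin asked for an approximation algorithm for the problem of adding the fewest edges to a graph so that its algebraic connectivity reaches a target θ given in the input. We show that no polylogarithmic ratio is possible under a standard assumption. Already on graphs of maximum degree three, every constant ratio is NP-hard to achieve, and the ratio $2^{\log^{1-\gamma}n}$ is impossible for every $\gamma>0$ unless NP has quasi-polynomial time algorithms.

We then determine what can be done when the target may be missed by an additive tolerance δ. A relaxation and rounding algorithm reaches θ − δ with at most $1+2/\delta$ times the optimal number of edges. Conversely, for an absolute constant $c>0$ and every fixed $\delta>0$, small or large, the ratio $1+c/\delta$ is NP-hard to achieve in general graphs. We also prove that maximizing algebraic connectivity under an edge budget has no approximation scheme unless P = NP.

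**Keywords:** Algebraic connectivity · Hardness of approximation · Relaxation and rounding · Semidefinite programming · Spectral graph theory

## 1 Introduction

The algebraic connectivity $\lambda_2(G)$ of a graph is the second smallest eigenvalue of its Laplacian matrix. It bounds edge expansion from below and governs the speed of consensus protocols. A network operator with a performance requirement therefore wants to know how many links must be installed to bring $\lambda_2$ to a prescribed level.

Bazgan, Beaujean and Gourdin [5] treated a problem of this kind for the spectral radius of the adjacency matrix, using semidefinite programming and matrix randomized rounding. They concluded by asking for inapproximability results for spectral problems, and for an unconditional approximation ratio for the following problem. All graphs are simple, and $n=|V|$.

**Definition 1.** Minimum algebraic connectivity augmentation (MinACA)

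*Input:* an undirected graph $G=(V,E)$ and a rational $0<\theta\le n$.

*Output:* a smallest set $F$ of non-edges of $G$ such that $\lambda_2(G+F)\ge\theta$.

We write $\mathrm{opt}(G,\theta)$ for the optimal size, and say that $F$ *reaches* θ if $\lambda_2(G+F)\ge\theta$. An algorithm has *ratio $r$ with tolerance δ* if it reaches θ − δ with at most $r\cdot\mathrm{opt}(G,\theta)$ edges. The budgeted version MaxACA asks for $\mathrm{best}(G,k)$, the largest value reached by at most $k$ edges.

### 1.1 Related Work

Ghosh and Boyd [9] proposed a semidefinite relaxation and a greedy heuristic for the budgeted problem. Mosk-Aoyama [17] proved that the decision problem common to both versions is NP-hard. Kolla et al. [13] reach $\Omega(\mathrm{best}(G,k)^2/\Delta)$ with $O(k)$ weighted edges, where Δ is a degree bound, and Manghiuc et al. [16] give a faster algorithm in a range of parameters. The spectral rounding of Lau and Zhou [15] is nearly lossless when the budget is large compared with $n$. Recently, Yalamanchili and Bhaskara [21] reached $\mathrm{best}(G,k)/24$ with $O(k)$ edges. To our knowledge, no hardness of approximation has been published for either version.

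This article contains three results.

- For every fixed $\delta>0$, the best polynomial time ratio for MinACA with tolerance δ is $1+\Theta(1/\delta)$ unless P = NP, with absolute implied constants (Theorems 1 and 2). The hard instances are dense graphs.
- Without tolerance, MinACA has no constant ratio unless P = NP, and no ratio $2^{\log^{1-\gamma}n}$ unless NP has quasi-polynomial time algorithms. This holds at maximum degree three (Theorem 3), and answers the question of [5] negatively for all polylogarithmic ratios.
- MaxACA has no polynomial time approximation scheme unless P = NP, again at maximum degree three (Theorem 4).

The lower bounds are the main contribution. If parallel edges are allowed, the rounding lemma of [21] already gives essentially the upper bound. Our rounding avoids parallel edges. It descends from the barrier method of Batson et al. [4], and controls an expected inverse matrix as in the online sampling of Cohen et al. [8].

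The reductions also build on earlier ideas. The linear encoding of label cover goes back to Arora et al. [2], and its combination with smoothness and moment estimates to Guruswami et al. [11] (see also [6]). Set splitting was used for discrepancy by Charikar et al. [7] and, with small vector gadgets, for matrix discrepancy by Spielman and Zhang [19]. Vertex cover was used for grounded Laplacians by Wang et al. [20].

Section 2 fixes notation and states the results that we use. Section 3 presents the algorithm and Sect. 4 the matching lower bound. Section 5 treats graphs of maximum degree three, and Sect. 6 lists open questions.

## 2 Preliminaries

For a symmetric matrix $M$ we write $M[x]=x^TMx$. For a pair $e=uv$, the vector $b_e$ is the difference of the unit vectors at $u$ and $v$, and $L_F=\sum_{e\in F}b_eb_e^T$. The diagonal indicator matrix of a set $S$ is $I_S$, and the orthogonal projector on a subspace $K$ is $P_K$. With $\mathrm{Var}(x)=\min_\tau\sum_v(x_v-\tau)^2$, the value $\lambda_2(G)$ is the minimum of $L_G[x]/\mathrm{Var}(x)$ over non-constant $x$.

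*Property 1.* (Complementation) If $H$ is the complement of $G$ and $F\subseteq E(H)$, then
$$\lambda_2(G+F)=n-\lambda_{\max}(L_{H-F}).$$

Indeed, the two Laplacians sum to $nI$ on vectors of sum zero. Our results on MinACA in general graphs therefore also apply to removing the fewest edges so as to bound the Laplacian spectral radius.

### 2.1 Computational Complexity

A *label cover* instance consists of a regular graph on a node set $U$, an alphabet $[R]$ with $R\ge2$, and a map $\pi_{e,u}$ on $[R]$ for each edge $e$ and each end $u$ of $e$. A labeling σ satisfies $e=uv$ if $\pi_{e,u}(\sigma_u)=\pi_{e,v}(\sigma_v)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

**Theorem.** [3,14,18] *(Label cover) Let $\gamma>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no polynomial time algorithm distinguishes instances of size $n$ and value 1 from those of value less than $2^{-\log^{1-\gamma}n}$.*

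**Theorem.** [11,12] *(Smooth label cover) For every $\varepsilon>0$ there is an integer $t$ such that, for every $\beta>0$ and some constant $R$, it is NP-hard to distinguish value 1 from value less than ε on instances with the following properties:*

1. *for every node $u$ and labels $\sigma\ne\sigma'$, at most a fraction β of the edges $e$ at $u$ have $\pi_{e,u}(\sigma)=\pi_{e,u}(\sigma')$;*
2. *every fiber of every map $\pi_{e,u}$ has at most $t$ elements;*
3. *every set of at least $|U|/2$ nodes spans at least $1/8$ of the edges.*

**Theorem.** [10,19] *(Set splitting) For some absolute constants $b$ and $\varepsilon_0>0$, the following is NP-hard. Given equations $\sigma_h+\sigma_i+\sigma_j+\sigma_l=0$, each on four distinct $\pm1$ variables and with every variable in at most $b$ equations, distinguish satisfiable systems from those in which every assignment violates at least a fraction $\varepsilon_0$ of the equations.*

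**Theorem.** [1,3] *(Vertex cover) For some integer $p$, given a cubic graph and an integer $k$, it is NP-hard to distinguish vertex cover number at most $k$ from vertex cover number greater than $(1+1/p)k$.*

## 3 Relaxation and Adaptive Randomized Rounding

We use the relaxation of [9], which has one variable for each non-edge:
$$\min\sum_e y_e\quad\text{s.t.}\quad L_G+\sum_e y_eb_eb_e^T+\frac{\theta}{n}\mathbf 1\mathbf 1^T\succeq\theta I,\qquad 0\le y_e\le1.\tag{SDP}$$

The variables are rounded one at a time. The probability of keeping an edge is raised according to how close the constraint currently is to failing in the direction of that edge.

**Algorithm 1.** Relaxation & Adaptive Rounding

*Input:* $G$, θ and a rational $\delta>0$. *Output:* $F$ with $\lambda_2(G+F)>\theta-\delta$.

1. Compute a solution $y$ of (SDP) and set $F\leftarrow\emptyset$.
2. Set $M\leftarrow L_G+\sum_ey_eb_eb_e^T+\frac\theta n\mathbf 1\mathbf 1^T-(\theta-\delta)I$.
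3. For each non-edge $e$ in turn:
   - set $\ell\leftarrow M^{-1}[b_e]$ and $p\leftarrow\min\{1,\ y_e(1+(1-y_e)\ell)\}$;
   - with probability $p$, add $e$ to $F$ and add $(1-y_e)b_eb_e^T$ to $M$;
   - otherwise subtract $y_eb_eb_e^T$ from $M$.
4. Return $F$.

**Theorem 1.** *(Upper bound) For every rational $\delta>0$, MinACA has a deterministic polynomial time algorithm of ratio $1+2/\delta$ with tolerance δ.*

*Proof.* We claim that each step keeps $M$ positive definite, and that the new matrix $M'$ satisfies $\mathbb E\,M'^{-1}\preceq M^{-1}$. This is clear if $p=1$. Otherwise $1-p=(1-y_e)(1-y_e\ell)>0$, so $y_e\ell<1$ and both outcomes are positive definite. The Sherman–Morrison formula then gives
$$\mathbb E\,M'^{-1}-M^{-1}=\left(\frac{(1-p)y_e}{1-y_e\ell}-\frac{p(1-y_e)}{1+(1-y_e)\ell}\right)M^{-1}b_eb_e^TM^{-1}=0,$$
because both fractions equal $y_e(1-y_e)$. This proves the claim. In particular the final matrix is positive definite, so $\lambda_2(G+F)>\theta-\delta$.

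Since $p\le y_e(1+\ell)$, the quantity
$$\Psi=|F|+\sum_{e\text{ not yet processed}}y_e\left(1+M^{-1}[b_e]\right)$$
does not increase in expectation. We derandomize by always choosing an outcome of positive probability that does not increase Ψ. Initially $M\succeq\delta I$, so $\Psi\le(1+2/\delta)\,\mathrm{opt}(G,\theta)$. At the end $\Psi=|F|$.

It remains to account for precision. By trying each integer budget, we find in time polynomial in the input and $\log(1/\xi)$ a rational $y$ with $\sum y_e\le\mathrm{opt}(G,\theta)$ and $M\succeq(\delta-\xi)I$. Let $a$ be the numerator of δ, and choose ξ so that the bound on Ψ grows by less than $1/a$. Both $|F|$ and the claimed bound are multiples of $1/a$, so the claimed bound holds. □

## 4 A Matching Lower Bound in General Graphs

**Theorem 2.** *(Lower bound) There is an absolute constant $c>0$ such that, for every fixed rational $\delta>0$, it is NP-hard to distinguish the following cases given $G$, θ and $k$:*

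- *some set of at most $k$ edges reaches θ;*
- *no set of at most $(1+c/\delta)k$ edges reaches $\theta-\delta$.*

In particular, MaxACA is NP-hard to approximate within any additive constant. We first show that graphs can imitate arbitrary symmetric matrices while changing the tolerance by only a constant factor. Small and large tolerances then require different matrices.

### 4.1 From Matrices to Graphs

**Lemma 1.** *Given a rational symmetric $N\times N$ matrix $Q$, a graph $\mathcal C$ on $[N]$ and $\delta>0$, one can construct $G$ and θ, in time polynomial in the input size, $\|Q\|$ and $1/\delta$, with the following properties.*

*(i) If $F\subseteq E(\mathcal C)$ and $S\subseteq[N]$ satisfy $Q+L_F+I_S\succeq0$, then $|F|+|S|$ edges suffice to reach θ.*

*(ii) If some $j$ edges reach $\theta-\delta$, then $Q+L_F+D+4\delta I\succeq0$ for some $F\subseteq E(\mathcal C)$ and some diagonal $D\succeq0$ whose trace and rank are both at most $2(j-|F|)$.*

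*Proof.* We build the complement $H$ of $G$ in three steps. Let $A$ be the adjacency matrix of $\mathcal C$, and let $\rho\ge N$ be an integer bounding the absolute row sums of $Q-A$. Put $\zeta=\min(\delta,1)/6$ and $\Lambda=\lceil4\rho^2/\zeta\rceil$.

*Removing negative entries.* Round the entries of $Q-A$ toward zero to multiples of $1/\Lambda$. This changes the matrix by at most $N/\Lambda$ in norm. Write the result as $\tilde Q=Q^+-Q^-$, where $Q^-$ holds the absolute values of the negative off-diagonal entries. For $x,r,s\in\mathbb R^N$ define
$$\Phi(x,r,s)=A[x]+\frac{\|\Lambda x+r\|^2}{\Lambda}+\|r+s\|^2+\frac{r^TQ^+r+r^TQ^-s}{\Lambda^2}.$$
Substituting $r=-\Lambda(x+\alpha)$ and $s=\Lambda(x+\alpha+\beta)$ gives
$$\Phi=A[x]+\tilde Q[x+\alpha]+\Lambda\|\alpha\|^2+\Lambda^2\|\beta\|^2-(x+\alpha)^TQ^-\beta.$$
We have $\|\tilde Q\|,\|Q^-\|\le\rho\le\Lambda/4$. Completing the square in β and then in α shows that $\Phi\ge A[x]+\tilde Q[x]-(3\rho^2/\Lambda)\|x\|^2$. Hence
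$$\Phi(x,r,s)\ge Q[x]-\zeta\|x\|^2,\qquad \Phi(x,-\Lambda x,\Lambda x)\le Q[x]+\zeta\|x\|^2.\tag{1}$$

*Removing fractions.* The entries of the symmetric matrix of Φ are multiples of $1/h$, where $h=2\Lambda^3$, and those off the diagonal lie in $[0,1]$. We define a graph $H_0$ with $n_0=N(1+2h)$ nodes. It has one *main* node for each $x_i$, and a block of $h$ nodes for each $r_i$ and each $s_i$. The main nodes carry the edges of $\mathcal C$, and main node $i$ is joined to the whole block of $r_i$. Two distinct blocks whose matrix entry is φ are joined by an $h\varphi$-regular bipartite graph.

Put $\Delta_v=\Lambda$ on main nodes, and $\Delta_v=h\varphi$ on a block with diagonal entry φ. In the latter case $1\le\varphi\le2$. Let $B$ be the adjacency matrix of $H_0$ plus $\mathrm{diag}(\Delta)$.

If $z$ is constant on blocks, with main values $x$ and block sums $r,s$, then $B[z]=\Phi(x,r,s)$. A general $z$ is such a vector plus a vector $z'$ that vanishes on main nodes and sums to zero on every block. By regularity there is no cross term. The complete bipartite graphs contribute nothing to $B[z']$, and the other edges give each block node degree at most $h\rho/\Lambda^2\le\Delta_v$. Thus $B[z']\ge0$, and $B[z]\ge\Phi(x,r,s)$ for all $z$.

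*Creating the diagonal.* Let $\mu=1+\lceil(n_0+2h)/\zeta\rceil$. Obtain $H$ by attaching $\ell_v=\mu-1-\Delta_v-\deg_{H_0}(v)$ leaves to each node $v$ of $H_0$. Let $G$ be the complement of $H$, and put $\theta=n-\mu-\zeta$.

For fixed values $z$ on $H_0$, the form $\mu I-L_H$ is minimized by giving each leaf at $v$ the value $-z_v/(\mu-1)$. The minimum is
$$B[z]+\sum_v\Big(1-\frac{\ell_v}{\mu-1}\Big)z_v^2,\tag{2}$$
and each coefficient in the sum lies in $[0,\zeta]$.

For (i), delete from $H$ the edges of $F$ and one pendant edge at each main node in $S$. This increases the minimum (2) by at least $(L_F+I_S)[x]$. By (1) the form is now at least $-\zeta\|x\|^2$. The largest Laplacian eigenvalue is therefore at most $\mu+\zeta$, and Property 1 applies.

For (ii), extend a given $x$ to a vector $z$ on $H$ that is constant on blocks, has block sums $-\Lambda x$ and $\Lambda x$, and takes the minimizing values on the leaves. Then $\|z\|^2\le3\|x\|^2$, and (1) and (2) give
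$$(\mu I-L_H)[z]\le Q[x]+3\zeta\|x\|^2.$$
Each node of $H$ belongs to one index $i$, and its value has modulus at most $|x_i|/4$ unless it is the main node.

Let $F$ consist of the deleted edges that lie in $\mathcal C$. Any other deleted edge $uv$ has $(z_u-z_v)^2\le2x_i^2$ if both ends belong to $i$, and $(z_u-z_v)^2\le(x_i^2+x_{i'}^2)/8$ if they belong to $i\ne i'$. Summing these bounds defines $D$, independently of $x$. Property 1 now gives
$$(Q+L_F+D)[x]+3\zeta\|x\|^2\ge-3(\zeta+\delta)\|x\|^2,$$
which proves (ii) because $6\zeta\le\delta$. □

### 4.2 The Case of Small Tolerance

Here the difficulty comes from finding a sparse vector in an affine space. Fix an integer $k\ge1$. An affine space $Y\subseteq\mathbb R^N$ is *$(g,\eta)$-spread* if $\sum_{i\notin S}y_i^2>\eta k$ for every $y\in Y$ and every $S$ with $|S|\le gk$.

**Lemma 2.** *Let $Y=y^0+K$ with $y^0\perp K$, and let $Q=P_K-y^0(y^0)^T/(2k)$.*

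*(i) If $Y$ contains the indicator vector of a set $S$ of size $k$, then $Q+I_S\succeq0$.*

*(ii) If $Y$ is $(g,\eta)$-spread and $|S|\le gk$, then some $x$ vanishing on $S$ has $Q[x]<-\frac\eta2\|x\|^2$.*

*Proof.* In (i), let $y$ be the indicator vector. Then $\langle y^0,x\rangle=\langle y,x\rangle-\langle y,P_Kx\rangle$, so $\langle y^0,x\rangle^2\le2k\,I_S[x]+2k\,P_K[x]$.

In (ii), let $x$ be the projection of $y^0$ on $(K+\mathbb R^S)^\perp$. Then $\|x\|^2=\min_{y\in Y}\sum_{i\notin S}y_i^2>\eta k$, and $Q[x]=-\|x\|^4/(2k)$. □

If $Y$ is empty or $\|y^0\|^2>k$, the hypothesis of (i) visibly fails and a reduction can output a fixed negative instance. We therefore always assume $\|Q\|\le1$.

Given a label cover instance, let $\mathcal A$ be the affine space of families $(a_u)_{u\in U}$ of vectors in $\mathbb R^R$ such that
$$\sum_\sigma a_u(\sigma)=1,\qquad\sum_{\sigma:\ \pi_{e,u}(\sigma)=\tau}a_u(\sigma)=\sum_{\sigma:\ \pi_{e,v}(\sigma)=\tau}a_v(\sigma)\tag{3}$$
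for all nodes $u$, all edges $e=uv$ and all τ. A labeling of value 1 gives a point of $\mathcal A$ in which each $a_u$ is the indicator of the label of $u$.

**Lemma 3.** *For every fixed integer $q\ge2$, given $Y$ and $k$, it is NP-hard to distinguish the case where $Y$ contains a 0/1 vector with $k$ ones from the case where $Y$ is $\big(\frac q{1000},\frac1{2000q}\big)$-spread.*

*Proof.* Take smooth label cover with $\varepsilon=1/(256q^2)$ and $\beta=1/(4096t^4q^2)$. Index the coordinates by pairs $(u,z)\in U\times[q]^R$, and let $Y$ be the image of $\mathcal A$ under
$$y(u,z)=\sum_{\sigma:\ z_\sigma=1}a_u(\sigma).$$
Put $N=|U|q^R$ and $k=N/q$. A labeling of value 1 yields a 0/1 vector with $k$ ones.

Suppose that the value is less than ε, and let $a\in\mathcal A$. Call $u$ *flat* if $\|a_u\|_\infty\le\|a_u\|/\sqrt q$. We first show that at least half of the nodes are flat.

Call a label σ *visible* at $u$ if $|a_u(\sigma)|\ge\|a_u\|/(4t\sqrt q)$, and *heavy* if $|a_u(\sigma)|\ge\|a_u\|/(2\sqrt q)$. A node has at most $16t^2q$ visible labels and at most $4q$ heavy labels. By smoothness and regularity, for all but a fraction $(16t^2q)^2\beta=1/16$ of the edges, both maps are injective on visible labels. If fewer than half of the nodes are flat, then at least $1/16$ of the edges have this property and two non-flat ends.

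Take such an edge $e=uv$ with $\|a_u\|\ge\|a_v\|$, and let σ maximize $|a_u(\sigma)|$. In any fiber at $u$, the invisible labels contribute at most $\|a_u\|/(4\sqrt q)$ in absolute value, and likewise at $v$. So for $\tau=\pi_{e,u}(\sigma)$, both fiber sums in (3) have modulus at least $3\|a_u\|/(4\sqrt q)$. The fiber at $v$ must then contain exactly one visible label, and that label is heavy. Choosing a random heavy label at each non-flat node therefore satisfies an expected fraction at least $\frac1{16}(4q)^{-2}=\varepsilon$ of the edges. This is a contradiction.

Now let $u$ be flat, and let $Z=y(u,z)$ for a uniformly random $z$. It has mean $1/q$ and variance $s^2\ge\|a_u\|^2/(2q)$. By independence, its fourth central moment is at most
$$3s^4+\frac1q\sum_\sigma a_u(\sigma)^4\le3s^4+\frac{\|a_u\|^4}{q^2}\le7s^4.$$
Hence $\mathbb EZ^4\le56(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $Z^2\ge1/(2q^2)$ with probability at least $1/224$.

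At least $N/448$ coordinates of $y$ thus have square at least $1/(2q^2)$. After removing any $qk/1000=N/1000$ coordinates, more than $N/1000$ of them remain. Their squares sum to more than $k/(2000q)$. □

**Proposition 1.** *For every fixed rational $0<\delta\le10^{-8}$, the conclusion of Theorem 2 holds with $c=10^{-8}$.*

*Proof.* Put $q=\lfloor1/(16000\delta)\rfloor$ and apply Lemmas 3, 2 and 1 in turn, with $\mathcal C$ edgeless. In the positive case $k$ edges reach θ.

In the negative case, suppose that $j\le qk/2000$ edges reach $\theta-\delta$. By Lemma 1, $Q[x]\ge-4\delta\|x\|^2$ for all $x$ vanishing on a certain set of at most $qk/1000$ indices. This contradicts Lemma 2, since $4\delta\le1/(4000q)$. Finally, $q/2000\ge1+10^{-8}/\delta$. □

### 4.3 The Case of Large Tolerance

One edge moves an eigenvalue by at most 2, so a large loss must accumulate over many edges. We make every node take part in $d$ copies of a hard system of equations. The errors will add up to order $\sqrt d$.

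**Lemma 4.** *For some absolute $\varepsilon_1>0$, the following problem is NP-hard. We are given vectors $u_i,v_i\in\mathbb Z^p$ of squared norm 3, for $1\le i\le m$, where $m\le6p$. The matrix $Z(s)=\sum_is_iu_iv_i^T$ has operator norm at most 48 for every $s\in\{\pm1\}^m$. We must distinguish the case where $Z(s)=0$ for some $s$ from the case where $\|Z(s)\|_F^2\ge\varepsilon_1p$ for all $s$.*

*Proof.* Start from set splitting and repeat each equation three times. Give each occurrence of a variable its own copy, and tie the copies of each variable together by a cycle of equations $\sigma-\sigma'=0$. We obtain a system $C\sigma=0$ with $p$ rows and nonzero coefficients $\pm1$. Every column has exactly three nonzero entries, every row has at most four, and two rows share at most one column.

Satisfiability is preserved. In the negative case a constant fraction of the rows is always violated, because a variable whose copies disagree violates a cycle equation and lies in at most $b$ original equations.

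Let $w$ range over the four vectors of $\{\pm1\}^3$ with $w_1w_2w_3=1$. For each column $j$, let $u_{j,w}$ be $w$ placed on the three rows of that column, and let $v_{j,w}$ be its entrywise product with the column. There are at most $16p/3$ such pairs. The absolute row and column sums of $Z(s)$ are at most 48, which bounds its norm.

Up to sign, the off-diagonal entries contributed by column $j$ are the coordinates of $\sum_ws_{j,w}w$, and no other column contributes at these positions. They all vanish exactly when the four signs $s_{j,w}$ are equal. If their common value is $\sigma_j$, the contribution to the diagonal is $4\sigma_j$ times column $j$. Hence $C\sigma=0$ gives $Z(s)=0$.

Conversely, given $s$, let $\sigma_j$ be one of the four signs of column $j$. Each violated row either meets a column with unequal signs or gives a nonzero diagonal entry. Since $Z(s)$ is integral, at most $3\|Z(s)\|_F^2$ rows are violated. □

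**Proposition 2.** *For some absolute $c>0$, the conclusion of Theorem 2 holds for every fixed rational $\delta\ge1$.*

*Proof.* Let $d\ge2$ be a power of two, to be fixed below. Let Γ be the incidence graph of the points and non-vertical lines of $\mathbb F_d^2$. It is bipartite and $d$-regular, has $d^2$ nodes on each side, and has no 4-cycle. Splitting it into $d$ perfect matchings gives edge signs $\chi(ab)=\pm1$ that sum to zero at every node.

Take an instance of Lemma 4, and let $\mathcal C$ consist of $m$ disjoint copies of Γ. It has $N=2md^2$ nodes $(a,i)$ and $2k$ edges, where $k=Nd/4$. To a family $g$ of vectors in $\mathbb R^p$, one for each node of Γ, we associate $x\in\mathbb R^N$ by
$$x_{a,i}=\langle g_a,u_i\rangle\ \text{ for points }a,\qquad x_{b,i}=\langle g_b,v_i\rangle\ \text{ for lines }b.$$
Let $X$ be the space of all such $x$, and let $W=L_{\mathcal C}/2$. We apply Lemma 1 to $\mathcal C$ and
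$$Q=I-W+2d^2P_{X^\perp}.$$

Encode $F\subseteq E(\mathcal C)$ by signs $s_e$, positive on $F$. Let $s^{ab}\in\{\pm1\}^m$ collect the signs of the copies of $ab$. For $x\in X$,
$$(L_F-W)[x]=\frac12\sum_v\Big(\sum_{e\ni v}s_e\Big)x_v^2-\sum_{ab\in E(\Gamma)}g_a^TZ(s^{ab})g_b.\tag{4}$$

Suppose that $Z(s)=0$, and take $s^{ab}=\chi(ab)s$. Then $|F|=k$ and (4) vanishes. Moreover $\|L_F-W\|\le\|W\|\le d$. For $x\in X$ and $x'\in X^\perp$ it follows that
$$(L_F-W)[x+x']\ge-2d\|x\|\|x'\|-d\|x'\|^2\ge-\|x\|^2-2d^2\|x'\|^2.$$
Thus $Q+L_F\succeq0$, and $k$ edges reach θ.

In the negative case, suppose that $j$ edges reach $\theta-\delta$, and take $F$ and $D$ from Lemma 1. As $\delta\ge1$, the form $(L_F-W+D+5\delta I)[x]$ is nonnegative on $X$. Let $T\succeq0$ be its matrix in the variables $g$. As linear forms in $g$, each coordinate of $x$ has squared norm 3, and each difference along an edge of $\mathcal C$ has squared norm 6. Hence
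$$\operatorname{tr}T=6|F|-6k+3\operatorname{tr}D+15\delta N\le6(j-k)+15\delta N.\tag{5}$$

By (4), the block of $T$ between points and lines is $-\mathbf Z/2$, where $\mathbf Z$ has block $Z(s^{ab})$ at each edge $ab$ of Γ and is zero elsewhere. Let $\varsigma_l$ be the singular values of $\mathbf Z$. Evaluating $T$ on matching pairs of singular vectors gives $\sum\varsigma_l\le\operatorname{tr}T$.

Lemma 4 gives $\sum\varsigma_l^2\ge\varepsilon_1pd^3$. Since Γ has no 4-cycle, at most $2d^4$ closed walks of length four start at points. Each contributes at most $48^4p$ to $\operatorname{tr}(\mathbf Z\mathbf Z^T)^2=\sum\varsigma_l^4$. Hölder's inequality now yields
$$\operatorname{tr}T\ge\frac{(\sum\varsigma_l^2)^{3/2}}{(\sum\varsigma_l^4)^{1/2}}\ge c_1N\sqrt d\tag{6}$$
for an absolute constant $0<c_1\le1$.

Let $d$ be the least power of two with $c_1\sqrt d\ge30\delta$, so that $d\le1800\delta^2/c_1^2$. Then (5) and (6) give
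$$j-k\ge\frac52\delta N=\frac{10\delta k}{d}\ge\frac{c_1^2}{180\,\delta}\,k.$$
We may take $c=c_1^2/200$. □

### 4.4 Proof of Theorem 2

Propositions 1 and 2 cover $\delta\le10^{-8}$ and $\delta\ge1$. For the remaining δ, use the instances built for tolerance 1, since a set that fails to reach $\theta-1$ also fails to reach $\theta-\delta$. This costs a factor at most $10^8$ in $c$. □

## 5 Graphs of Maximum Degree Three

The graphs of Sect. 4 are dense and have large targets. We now turn to sparse graphs, where our instances have polynomially small targets.

**Theorem 3.** *(No tolerance) On connected graphs of maximum degree three, MinACA is NP-hard to approximate within any constant. For every $\gamma>0$, it has no polynomial time algorithm of ratio $2^{\log^{1-\gamma}n}$ on these graphs unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

**Theorem 4.** *(Budgeted version) For some absolute $r>1$, MaxACA is NP-hard to approximate within $r$ on connected graphs of maximum degree three.*

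### 5.1 Simulating Contractions

A *network* has nodes $0,\dots,N$, integer conductances $\omega_{ij}\ge0$ and integer masses $m_i\ge1$. Put
$$\mathcal E(\xi)=\sum_{i<j}\omega_{ij}(\xi_i-\xi_j)^2,\qquad\mathrm{Var}_m(\xi)=\min_\tau\sum_im_i(\xi_i-\tau)^2.$$
For a partition $\mathcal P$ of the nodes, let $\lambda(\mathcal P)$ be the minimum of $\mathcal E/\mathrm{Var}_m$ over non-constant vectors that are constant on each part. For $k<N$, let $\lambda^*(k)$ be the maximum of $\lambda(\mathcal P)$ over partitions with at least $N+1-k$ parts.

**Lemma 5.** *Given a network and $0<\zeta<1$, one can construct a graph $G$ of maximum degree three and a rational $\kappa>0$, in time polynomial in $\sum\omega_{ij}$, $\sum m_i$ and $1/\zeta$, such that*
$$(1-\zeta)\kappa\lambda^*(k)\le\mathrm{best}(G,k)\le(1+\zeta)\kappa\lambda^*(k)\qquad\text{for all }k<N.$$
*If the network is connected, so is $G$.*

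*Proof.* Let ν be an integer exceeding $\sum\omega_{ij}$, $\sum m_i$, $1/\zeta$ and a large absolute constant. Put $P=\nu^4$, $\ell=\nu^6$, $D=\nu^{28}$ and $\kappa=1/(D\ell)$. Replace node $i$ by a balanced binary tree $T_i$ with $Dm_i$ nodes. Join $T_i$ to $T_j$ by $P\omega_{ij}$ paths of length $P\ell$, all ending at distinct leaves. Let $h=O(\log\nu)$ exceed the depth of every tree.

*Upper bound.* Let $|F|\le k$. On each path, choose a longest subpath that has no endpoint of $F$ in its interior. This is the whole path with at most $2k$ exceptions, and it always has length at least $P\ell/(2k+1)$. Removing the edges and interiors of these subpaths leaves one component for each tree. The edges of $F$ merge the components into a partition $\mathcal P$ with at least $N+1-k$ parts.

Extend a minimizer ξ for $\mathcal P$ to a vector $x$ that is constant on components and linear on the chosen subpaths. Then $L_F[x]=0$ and $\mathrm{Var}(x)\ge D\,\mathrm{Var}_m(\xi)$. When $\omega_{ij}\ge1$, the reciprocal lengths of the subpaths between $T_i$ and $T_j$ sum to at most
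$$\frac{\omega_{ij}}\ell+\frac{2k(2k+1)}{P\ell}\le(1+\zeta)\frac{\omega_{ij}}\ell.$$
Hence $L_G[x]\le(1+\zeta)\mathcal E(\xi)/\ell$, which proves the upper bound.

*Lower bound.* Let $\mathcal P$ attain $\lambda=\lambda^*(k)$. We may assume $\lambda>0$, and we have $\lambda\le2\nu$ because $(\xi_i-\xi_j)^2\le2\,\mathrm{Var}_m(\xi)$. In each part choose one root and join it to the other roots of the part. This gives a set $F$ of at most $k$ edges.

Let $L_{G+F}[x]\le1$, and let $\xi_i$ be the value of $x$ at the chosen root in the part of $i$. Values of $x$ at distance $t$ differ by at most $\sqrt t$, so $|x_v-\xi_i|\le\sqrt h$ on $T_i$. Cauchy–Schwarz along the paths and the triangle inequality give
$$\sqrt{\mathcal E(\xi)}\le\sqrt\ell+2\sqrt{\nu h}.$$

Let $\tilde\xi$ equal $\xi_i$ on $T_i$, and let it take on the interior of each path its value at one of the ends. There are at most $\nu^{15}$ interior nodes, each within distance $2\nu^{10}$ of the relevant root. Therefore
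$$\mathrm{Var}(\tilde\xi)\le(D+\nu^{15})\,\mathcal E(\xi)/\lambda,\qquad\|x-\tilde\xi\|^2\le2D\nu h.$$
Together with $\lambda\le2\nu$, these bounds yield
$$\sqrt{\mathrm{Var}(x)}\le\sqrt{D\ell/\lambda}\,\big(1+O(\sqrt h/\nu^2)\big).$$
Hence $\lambda_2(G+F)\ge(1-\zeta)\kappa\lambda$. □

### 5.2 Proof of Theorem 3

Take a label cover instance, and let $Y=\mathcal A$ be the space defined by (3). Put $N=|U|R$, $k=|U|$ and $\eta=1/(9kR^2)$. If the value is 1, then $Y$ contains a 0/1 vector with $k$ ones. We claim that if the value is less than $1/(32g^2)$, then $Y$ is $(g,\eta)$-spread.

Otherwise there are $a\in Y$ and lists of labels $S_u$, of total size at most $gk$, such that every entry of $a$ outside the lists has modulus at most $1/(3R)$. For an edge $e=uv$ put $J=\pi_{e,v}(S_v)$. By (3),
$$1=\sum_{\pi_{e,v}(\sigma)\notin J}a_v(\sigma)+\sum_{\pi_{e,u}(\sigma)\in J}a_u(\sigma).$$
There are at most $2R$ terms, so one of them comes from a list, necessarily $S_u$. Thus the lists contain a satisfying pair for every edge. By regularity, at least half of the edges have both lists of size at most $4g$. Random labels from the lists then give value at least $1/(32g^2)$, which proves the claim.

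Take $Q$ from Lemma 2. Round the entries of $\lceil4(N+1)/\eta\rceil\,(Q+\frac\eta4I)$ to obtain a symmetric integer matrix $M$, with an error of norm at most $N$. In the positive case, $M[x]\ge\|x\|^2$ for all $x$ vanishing on a certain set $S$ of size $k$. In the negative case, for every set of size at most $gk$, some $x$ vanishing on it has $M[x]<0$.

The form $M[(\xi_i-\xi_0)_{i\ge1}]$ is invariant under adding a constant to ξ. It therefore equals $\sum_{i<j}c_{ij}(\xi_i-\xi_j)^2$ for polynomially bounded integers $c_{ij}$. Take unit masses and conductances $\omega_{ij}=K+c_{ij}$, where $K=1+\max|c_{ij}|$. With $\alpha=K(N+1)$ we get
$$\mathcal E(\xi)=\alpha\,\mathrm{Var}_m(\xi)+M[(\xi_i-\xi_0)_{i\ge1}].$$

In the positive case, merging $S$ with node 0 shows that $\lambda^*(k)\ge\alpha+1$. In the negative case $gk<N$. Let $j\le gk/2$. A partition with at least $N+1-j$ parts has at most $gk$ nodes in parts that are not singletons. Taking $\xi=(0,x)$, with $x$ vanishing on those nodes and $M[x]<0$, shows that $\lambda^*(j)\le\alpha$.

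Apply Lemma 5 with $\zeta=1/(4\alpha+4)$, and put $\theta=\kappa(\alpha+\frac12)$. Then $\mathrm{opt}(G,\theta)\le k$ in the positive case, and $\mathrm{opt}(G,\theta)>gk/2$ in the negative case. The construction has polynomial size, so the two label cover theorems of Sect. 2.1 give the two statements. For the second statement we apply the label cover theorem with $\gamma/2$. □

### 5.3 Proof of Theorem 4

Take a vertex cover instance, consisting of a cubic graph on $\{1,\dots,N\}$ and an integer $k<N$. Give its nodes mass 1 and its edges conductance $N$. Add a node 0 of mass $N^2$, joined to every other node with conductance 1.

Suppose that there is a cover of size at most $k$, and merge it with node 0. The remaining nodes are independent, so a vector vanishing on the merged part has $\mathcal E(\xi)=(3N+1)\|\xi\|^2$. Hence $\lambda^*(k)\ge3N+1$.

Suppose instead that every cover has size greater than $(1+1/p)k$, and consider a partition with at least $N+1-k$ parts. A part of size $j>p$ uses $j-1$ merges, and $j\le(1+1/p)(j-1)$. So at most $(1+1/p)k$ nodes of the cubic graph lie in such parts or in the part of node 0. Some edge avoids all of them.

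Let ξ be the indicator of the one or two parts containing the ends of this edge, and let $s\le2p$ be the size of its support. Then $\mathcal E(\xi)\le N(3s-2)+s$ and $\mathrm{Var}_m(\xi)\ge s(1-1/N)$. Therefore
$$\lambda^*(k)\le\frac{(3-1/p)N+1}{1-1/N}.$$
For large $N$ the two cases differ by a constant factor. Lemma 5 with a small constant ζ completes the proof. □

## 6 Conclusion and Perspectives

With an additive tolerance δ, rounding the natural semidefinite relaxation of MinACA exceeds the optimum by a fraction at most $2/\delta$. Unless P = NP, no polynomial time algorithm reduces this excess by more than an absolute constant factor in general graphs. Without tolerance, almost polynomial ratios are excluded even at maximum degree three, unless NP has quasi-polynomial time algorithms.

Several questions remain. The constant $c$ of Theorem 2 is far from 2, and we have not tried to optimize it. The instances of that theorem have large targets, so they do not determine the best ratio for reaching $(1-\varepsilon)\theta$ with ε fixed. Theorem 3 does not exclude a ratio $n^{\gamma}$ for small $\gamma>0$. Finally, our reductions rely on many eigenvalues lying close to the target. Planarity limits the multiplicity of $\lambda_2$, so the unconditional guarantee sought in [5] may still exist for planar networks.
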